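\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\Ob}{\mathcal O}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\textbf{The optimal cost in weak interpolation and observability inequalities for the heat equation in $\R^n$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The heat equation in $\R^n$ is not observable from a ball. Wang, Wang, Zhang and Zhang proved a substitute with an error $\varepsilon$, measured in a weighted norm of the initial datum, and a cost $b(\varepsilon)$ that is exponential or doubly exponential in a power of $1/\varepsilon$. We determine the optimal cost. The observation is made on a set of positive measure lying in a slab, at the times of an arbitrary nonempty set $F\subset(0,T]$. The weight is radial and grows regularly, at least like a power and at most like $e^{|x|^\beta}$ with $\beta<2$. If the weight equals $1/\varepsilon$ at radius $R$, then $\ln b(\varepsilon)\sim R^2/(2\tau)$, where $\tau$ is a capacity of $F+[0,R^{-2}]$ in the half-plane of complex times. This gives $R^2\ln R/(2(t_1+\dots+t_m))$ for finitely many times and $\pi R^2/(4T)$ for the interval $(0,T)$. The lower bound comes from initial data built out of Blaschke products. For one time and a bounded open convex set, we also find the second term, which depends on the set only through its minimal width.
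\end{abstract}

\tableofcontents

\section{Introduction}

We deal with the Cauchy problem
\begin{equation}\label{heat}
\partial_tu-\triangle u=0\ \text{ in }(0,\infty)\times\R^n,\qquad u(0,\cdot)=u_0\in L^2(\R^n).
\end{equation}
Wang, Wang, Zhang and Zhang \cite{WWZZ}, and independently Egidi and Veseli\'c \cite{EV}, showed that its observable sets are exactly the thick sets. For a ball, which is not thick, \cite[Theorem 3.1]{WWZZ} supplies weaker inequalities with an error term. We find out how far those inequalities can be improved.

\paragraph{Notation} The time $T>0$ is fixed. We write $\|\cdot\|$ for the $L^2$ norm on the whole space, $B_R=\{x\in\R^n:|x|<R\}$, and $\HH=\{t\in\C:\re t>0\}$. The positive constants $c,C$, the $o(\cdot)$ terms and the meaning of ``$R$ large'' may depend on all fixed parameters, but not on the solution. The relation $X\sim Y$ means $X/Y\to1$. Let $\Gamma_t(x)=(4\pi t)^{-n/2}e^{-|x|^2/4t}$. For $t>0$, the function $u(t,\cdot)=\Gamma_t*u_0$ is entire, and
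\begin{equation}\label{entire}
|u(t,z)|\le e^{|\im z|^2/4t}\,(\Gamma_t*|u_0|)(\re z)\le(8\pi t)^{-n/4}e^{|\im z|^2/4t}\|u_0\|,\qquad z\in\C^n.
\end{equation}
If $u_0$ is supported at distance at least $d$ from a set $X$, Young's inequality gives
\begin{equation}\label{offdiag}
\|u(t)\|_{L^2(X)}\le\|u_0\|\int_{|y|\ge d}\Gamma_t(y)\dd y\le2^{n/2}e^{-d^2/8t}\|u_0\|.
\end{equation}

\subsection{Weak inequalities and a capacity of time sets}

\paragraph{Observations} {\it Throughout, $E\subset\R^n$ is a measurable set of positive measure that lies between two parallel hyperplanes, and $F$ is a nonempty subset of $(0,T]$. The observation of a solution $u$ is
\begin{equation}\label{obs1}
\Ob(u)=\sup_{t\in F}\|u(t)\|_{L^2(E)}.
\end{equation}
When $F=(t_1,t_2)$ with $0\le t_1<t_2\le T$, we also allow}
\begin{equation}\label{obs2}
\Ob(u)=\Big(\int_F\int_E|u(t,x)|^2\dd x\dd t\Big)^{1/2}.
\end{equation}

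\paragraph{The weak inequality and its cost} {\it A continuous, strictly increasing function $w:[0,\infty)\to[1,\infty)$ is an admissible weight if there are $\gamma>0$ and $\beta\in(0,2)$ such that, for large $s$, the function $s^{-\gamma}w(s)$ increases and $w(s)\le e^{s^\beta}$. Put $\|u_0\|_w^2=\int|u_0(x)|^2w(|x|)\dd x$. For small $\varepsilon>0$, define $R_\varepsilon$ by $w(R_\varepsilon)=1/\varepsilon$. The cost $b(\varepsilon)$ is the least $b$ such that
\begin{equation}\label{weak}
\|u(T)\|^2\le\varepsilon\|u_0\|_w^2+b\,\Ob(u)^2
\end{equation}
for all solutions of \eqref{heat} with $\|u_0\|_w<\infty$.}

\medskip
We comment on this definition and on earlier work.
\begin{description}
\item[$(a_1)$] The weights $(1+s^2)^{\nu/2}$ with $\nu>0$, and $e^{as^\nu}$ with $a>0$ and $0<\nu<2$, are admissible. For $E=B_1$ and $F=\{T\}$, \cite[Theorem 3.1]{WWZZ} yields
\begin{equation}\label{old}
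\begin{aligned}
\ln b(\varepsilon)&\le C\varepsilon^{-C/a}&&\text{if }w(s)=e^{as},\\
\ln b(\varepsilon)&\le\exp(C\varepsilon^{-1/\nu})&&\text{if }w(s)=(1+s^2)^{\nu/2},\ \nu\le1.
\end{aligned}
\end{equation}
No lower bound is given there, and we know of no later improvement of \eqref{old}. Related later papers treat other observation sets, such as lattices \cite{WWZ,WZZ}, or thick sets for equations with potentials \cite{WZ}.

\item[$(a_2)$] Take $F=(0,T)$ and \eqref{obs2}. By the usual duality, \eqref{weak} says that each $y_0\in L^2(\R^n)$ admits a control $f$ for $\partial_ty-\triangle y=\chi_Ef$, $y(0)=y_0$, with
\[
b^{-1}\|f\|^2_{L^2((0,T)\times E)}+\varepsilon^{-1}\int_{\R^n}\frac{|y(T,x)|^2}{w(|x|)}\dd x\le\|y_0\|^2.
\]
So $b(\varepsilon)$ is a cost of approximate null controllability. Such costs were estimated on bounded domains in \cite{FZ}. On the half-line, Micu and Zuazua \cite{MZ} showed that exact null controllability fails.

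\item[$(a_3)$] The standard way to bound a cost from below is to test with a heat kernel centered far from $E$; see \cite{Mi}, and \cite{BHT} for a recent general form of the resulting barrier. For \eqref{weak} it suggests the rate $R_\varepsilon^2/(2T)$. For exact controls on an interval, Lissy \cite{Li} used complex analysis to show that the heat kernel is not the worst case; see also \cite{DE}.
\end{description}

\paragraph{The capacity of a time set} {\it Let $J$ be a finite union of nondegenerate bounded intervals that is relatively closed in $(0,\infty)$. Let $h_J$ be the bounded harmonic function on $\HH\setminus J$ with boundary values $1$ on $J$ and $0$ on $i\R\setminus\{0\}$, and set $h_J=1$ on $J$. We define}
\[
\capa(J)=\lim_{t\to+\infty}t\,h_J(t),\qquad \tau(R)=\capa\big((\overline F+[0,R^{-2}])\setminus\{0\}\big).
\]
Two standard facts will be used.
\begin{description}
\item[$(b_1)$] The limit exists, because the odd reflection of $h_J$ across $i\R$ is harmonic at infinity and vanishes there. By the maximum principle, $\capa$ is monotone and subadditive.

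\item[$(b_2)$] The Green function of $\HH$ with pole $s>0$ is
\begin{equation}\label{green}
g(t,s)=\ln\Big|\frac{t+s}{t-s}\Big|=\frac12\ln\Big(1+\frac{4s\re t}{|t-s|^2}\Big).
\end{equation}
If $J$ is compact, then $h_J$ is its Green equilibrium potential \cite[Section II.5]{ST}. Thus there is a finite positive measure $\mu_J$ on $J$, whose mass is the Green capacity of $J$, such that
\begin{equation}\label{pot}
h_J(t)=\int g(t,s)\dd\mu_J(s),\qquad\capa(J)=2\int s\dd\mu_J(s).
\end{equation}
\end{description}

\subsection{Aim, motivation and main results}

\noindent{\bf Aim} We look for the asymptotic behavior of $\ln b(\varepsilon)$, with its constant, for all $E$, $F$ and $w$ as above.

\medskip
\noindent{\bf Motivation} The upper bounds \eqref{old} exceed the rate in $(a_3)$ by a whole exponential. Moreover, they do not tell whether it helps to observe at more than one time. Both matters reduce to one question: how precise must an observation on $E$ be to reveal the solution up to distance $R$?

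\medskip
\noindent{\bf Main Results} The required precision is $e^{-R^2/(4\tau(R))}$, in the following sense.

\begin{theorem}\label{thm1}
Let $E$, $F$ and $\Ob$ be as above, and let $\eta\in(0,1)$ and $\beta\in(0,2)$.
\begin{description}
\item[(i)] For large $R$, every solution of \eqref{heat} satisfies
\[
\|u(T)\|_{L^2(B_R)}\le e^{-R^\beta}\|u_0\|+\exp\Big(\frac{(1+\eta)R^2}{4\tau(R)}\Big)\Ob(u).
\]
\item[(ii)] For large $R$ there is a real solution $u$ of \eqref{heat}, depending on $R$, such that
\[
\|u_0\|=1,\qquad\Ob(u)\le\exp\Big(-\frac{(1-\eta)R^2}{4\tau(R)}\Big),
\]
and, as $R\to\infty$,
\[
\|u(T)-u_0\|\to0,\qquad\int_{|x|\ge R}e^{|x|^\beta}|u_0|^2\dd x\to0.
\]
In particular, $\|u(T)\|_{L^2(B_R)}\to1$.
\end{description}
\end{theorem}

\begin{theorem}\label{thm2}
Let $E$, $F$ and $\Ob$ be as above, and let $w$ be admissible. Then
\[
\ln b(\varepsilon)\sim\frac{R_\varepsilon^2}{2\tau(R_\varepsilon)}\qquad\text{as }\varepsilon\to0.
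\]
\end{theorem}

Write $\mathbf K(k)=\int_0^1[(1-x^2)(1-k^2x^2)]^{-1/2}\dd x$ for the complete elliptic integral.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm2}, put $R=R_\varepsilon$ and $\Sigma=\sum_{t\in F}t\in(0,\infty]$.
\begin{description}
\item[(i)] If $\Sigma<\infty$, then $\ln b(\varepsilon)\sim R^2\ln R/(2\Sigma)$. Otherwise $\ln b(\varepsilon)=o(R^2\ln R)$.
\item[(ii)] We have $\ln b(\varepsilon)=O(R^2)$ if and only if $\overline F$ has positive logarithmic capacity.
\item[(iii)] If $F=(t_1,t_2)$, then $\ln b(\varepsilon)\sim\mathbf K(t_1/t_2)R^2/(2t_2)$. For $F=(0,T)$ this reads
\[
\ln b(\varepsilon)\sim\frac{\pi R^2}{4T}.
\]
\end{description}
\end{corollary}

We add four comments.
\begin{description}
\item[$(c_1)$] For $E=B_1$ and $F=\{T\}$, the sharp forms of the two bounds in \eqref{old} are
\[
\ln b(\varepsilon)\sim\frac{(\ln\frac1\varepsilon)^2\,\ln\ln\frac1\varepsilon}{2a^2T}\qquad\text{and}\qquad\ln b(\varepsilon)\sim\frac{\varepsilon^{-2/\nu}\ln\frac1\varepsilon}{2\nu T}.
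\]
The second holds for all $\nu>0$. So one exponential can be removed from each part of \cite[Theorem 3.1]{WWZZ}. On the other hand, $b(\varepsilon)$ always grows faster than every power of $1/\varepsilon$. Hence no admissible weight restores a H\"older-type inequality, even for $F=(0,T)$.

\item[$(c_2)$] To leading order, the cost depends neither on $E$ nor on $n$, and isolated observation times add up. For instance, observing at $T/3$ and at $2T/3$ gives the same rate as observing once at $T$. For $F=(0,T)$, the heat kernel rate in $(a_3)$ is too small by the factor $\pi/2$.

\item[$(c_3)$] Theorem \ref{thm2} does not extend to Gaussian weights; see Remark \ref{gauss}.

\item[$(c_4)$] The proofs regard $u(t,x)$ as a Laplace transform in the variable $|y|^2/4$, evaluated at $1/t$. This is close in spirit to the similarity variables of \cite{MZ}. The upper bound uses the two-constants theorem, and the lower bound uses Blaschke products. Pairing these tools is classical in the optimal recovery of analytic functions; see, for example, \cite{FM}.
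\end{description}

\subsection{The second term for one observation time}

The size of $E$ appears at the next order. The minimal width of a bounded convex set is the least distance between two parallel hyperplanes that enclose it.

\begin{theorem}\label{thm3}
Let $F=\{T\}$, let $E$ be a nonempty bounded open convex set of minimal width $W$, and let $w$ be admissible. Then, with $R=R_\varepsilon$,
\[
\ln b(\varepsilon)=\frac{R^2}{2T}\Big(\ln\frac{4R}{W}-\frac12+o(1)\Big)\qquad\text{as }\varepsilon\to0.
\]
\end{theorem}

The unit ball of \cite[Theorem 3.1]{WWZZ} corresponds to $W=2$. The proof combines the Bargmann transform \cite{Ba} with truncated Chebyshev series. Polynomial truncation is a familiar device in the extrapolation of analytic and entire functions \cite{DT,BDM}.

\subsection{Plan of the paper}

Section \ref{s2} contains the proofs of Theorems \ref{thm1} and \ref{thm2} and of Corollary \ref{cor}. Theorem \ref{thm3} is proved in Section \ref{s3}.

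\section{Proofs of Theorems \ref{thm1} and \ref{thm2}}\label{s2}

We need two lemmas. The first collects properties of the capacity, and the second spreads an observation over a time interval of length $R^{-2}$. For large $R$, put
\[
L=T+2,\qquad\sigma=(\ln R)^{-2},\qquad F_R=\overline F\cap[\sigma,T],\qquad J_R=F_R+[0,R^{-2}].
\]

\begin{lemma}\label{lemcap}
\begin{description}
\item[(i)] If $0\le t_1<t_2$, then $\capa([t_1,t_2]\setminus\{0\})=t_2/\mathbf K(t_1/t_2)$.
\item[(ii)] For large $R$ we have $c/\ln R\le\tau(R)\le C$. Moreover, $\capa(J_R)\sim\tau(R)$.
\item[(iii)] Let $\alpha\in(0,1)$. For large $R$, we have $h_{J_R}(t)\ge1-\alpha$ whenever $t\in\C$ and $\dist(t,F_R)\le2R^{\alpha-2}$.
\item[(iv)] For each $\lambda>0$, $\tau(\lambda R)\sim\tau(R)$.
\end{description}
\end{lemma}

\begin{proof}
(i) Consider
\[
\re\int_t^{+\infty}\frac{\dd s}{\sqrt{(s^2-t_1^2)(s^2-t_2^2)}},\qquad t\in\HH\setminus[t_1,t_2],
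\]
where the root behaves like $s^2$ at infinity. The differential is purely imaginary along the slit and along $i\R$. So this function is single-valued and harmonic, vanishes on $i\R\setminus\{0\}$, and is constant on the slit. The substitution $s=t_2/x$ shows that the constant is $\mathbf K(t_1/t_2)/t_2$. The function is bounded; for $t_1=0$ it equals $t_2^{-1}\re\arcsin(t_2/t)$. It behaves like $1/t$ at $+\infty$, and (i) follows.

(ii) Since $\mathbf K(k)=\frac12\ln\frac1{1-k}+O(1)$, part (i) gives
\begin{equation}\label{single}
\capa([t,t+R^{-2}])=(1+o(1))\frac{t}{\ln R}\qquad\text{uniformly for }t\in[\sigma,T].
\end{equation}
By monotonicity, $c/\ln R\le\tau(R)\le\capa((0,L])$. By subadditivity,
\[
0\le\tau(R)-\capa(J_R)\le\capa((0,2\sigma])=4\sigma/\pi=o(\tau(R)).
\]

(iii) Fix $t_0\in F_R$. Let $z=2R^2(t-t_0)-1$ and $V(t)=\ln|z+\sqrt{z^2-1}|\ge0$. This is the Green function of the complement of $[t_0,t_0+R^{-2}]$ with pole at infinity, and $\ln|z|\le V\le\ln(2|z|+1)$. Hence the closed ellipse $\{V\le\ln(\sigma R^2)\}$ lies in $\HH$. The function $h_{J_R}$ is nonnegative and superharmonic in $\HH$, and it equals $1$ on $[t_0,t_0+R^{-2}]$. Therefore $h_{J_R}\ge1-V/\ln(\sigma R^2)$ in the ellipse. If $|t-t_0|\le2R^{\alpha-2}$, then $V(t)/\ln(\sigma R^2)\le\alpha/2+o(1)$.

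(iv) We may assume $\lambda>1$, so that $\tau(\lambda R)\le\tau(R)$. Part (iii), applied with $\lambda R$, gives $h_{J_{\lambda R}}\ge1-\alpha$ on $J_R$. By the maximum principle, $\capa(J_{\lambda R})\ge(1-\alpha)\capa(J_R)$. Now use (ii) and let $\alpha\to0$.
\end{proof}

For $p\in\HH$ and $z\in\C^n$, define
\[
G(p,z)=\int_{\R^n}e^{-p|y|^2/4+z\cdot y}u_0(y)\dd y.
\]
The formula $u(t)=\Gamma_t*u_0$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{G}
G(1/t,z)=(4\pi t)^{n/2}e^{t\,z\cdot z}u(t,2tz),\qquad|G(p,z)|\le\Big(\frac{2\pi}{\re p}\Big)^{n/4}e^{|z|^2/\re p}\|u_0\|.
\end{equation}

We also use the Remez inequality of Brudnyi and Ganzburg \cite{BG}. It states that $\sup_Q|P|\le(4n|Q|/|X|)^{\deg P}\sup_X|P|$ for a real polynomial $P$, a convex body $Q\subset\R^n$ and a set $X\subset Q$ of positive measure. Fix a bounded set $E_0\subset E$ of positive measure. Let $Q$ be a cube containing $E_0$, and let $X$ be the part of $E_0$ where $|P|^2\le2\|P\|^2_{L^2(E_0)}/|E_0|$, so that $|X|\ge|E_0|/2$. The coefficients of $P$ are at most $C^{\deg P}\sup_Q|P|$ in modulus. It follows that, for real or complex $P$,
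\begin{equation}\label{remez}
\sup_{z\in\C^n,\,|z|\le\rho}|P(z)|\le(C\rho)^N\|P\|_{L^2(E_0)}\qquad\text{if }\deg P<N,\ \rho\ge1.
\end{equation}

\begin{lemma}\label{lemlocal}
Let $\alpha\in(0,1/4)$, and let $\Lambda=\Lambda(R)$ satisfy $cR^2\le\Lambda\le CR^2\ln R$. For large $R$ the following holds. If $\|u_0\|=1$, $t_0\in[\sigma,T]$ and $\|u(t_0)\|_{L^2(E)}\le Re^{-\Lambda}$, then
\[
|G(1/t,z)|\le e^{-(1-4\alpha)\Lambda}\qquad\text{for }t\in[t_0,t_0+R^{-2}],\ |z|\le1.
\]
\end{lemma}

\begin{proof}
Let $f=u(t_0,\cdot)$. By \eqref{entire}, $|f(z)|\le e^{o(\Lambda)}$ for $|z|\le R^{1-\alpha}$. Let $N=\lceil\Lambda/\ln R\rceil$, and let $P$ be the Taylor polynomial of $f$ at $0$ of degree $N-1$. Cauchy's estimates on complex lines through $0$ give
\[
|f(z)-P(z)|\le e^{o(\Lambda)}R^{-(1-2\alpha)N}\le e^{-(1-2\alpha)\Lambda+o(\Lambda)}\qquad\text{for }|z|\le R^\alpha.
\]
Together with the hypothesis, this yields $\|P\|_{L^2(E_0)}\le e^{-(1-2\alpha)\Lambda+o(\Lambda)}$. Since $(CR^\alpha)^N=e^{\alpha\Lambda+o(\Lambda)}$, we deduce from \eqref{remez} that
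\begin{equation}\label{small}
|f(z)|\le e^{-(1-3\alpha)\Lambda+o(\Lambda)}\qquad\text{for }|z|\le R^\alpha.
\end{equation}

Now let $0<s\le R^{-2}$ and $|z|\le2L$, and write $u(t_0+s,z)=\int\Gamma_s(y)f(z-y)\dd y$. On $|y|\le R^\alpha/2$ we use \eqref{small}. By \eqref{entire} and \eqref{offdiag}, the rest of the integral is at most $\exp(C(\ln R)^2-R^{2+2\alpha}/32)\le e^{-\Lambda}$. The first formula in \eqref{G} completes the proof.
\end{proof}

\subsection{The upper bound}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1} (i)}]
Let $\Lambda=(1+\eta)R^2/(4\tau(R))$ and $\|u_0\|=1$. If $\Ob(u)\ge e^{-\Lambda}$, the inequality follows from $\|u(T)\|\le1$. So we assume $\Ob(u)\le e^{-\Lambda}$ and show that $\|u(T)\|_{L^2(B_R)}\le e^{-R^\beta}$. Put $\alpha=\eta/20$, $\kappa=\eta/24$ and $\Lambda'=(1-4\alpha)\Lambda$.

\medskip
\textit{Step 1. Smallness on a set of almost full capacity.} For the observation \eqref{obs1}, let $J=J_R$. For \eqref{obs2}, let $J=[\max\{t_1,\sigma\}+R^{-2},t_2]$. In both cases, every $t\in J$ lies in $[t_0,t_0+R^{-2}]$ for some $t_0\in[\sigma,T]$ with $\|u(t_0)\|_{L^2(E)}\le Re^{-\Lambda}$. This follows from continuity in time in the first case, and from averaging over $[t-R^{-2},t]$ in the second. Also, $\capa(J)\sim\tau(R)$ by Lemma \ref{lemcap} (i) and (ii). Hence, for large $R$,
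\begin{equation}\label{step1}
|G(1/t,z)|\le e^{-\Lambda'}\quad(t\in J,\ |z|\le1),\qquad\big(\tfrac14+3\kappa\big)R^2\le\Lambda'\capa(J)\le R^2,
\end{equation}
where the first bound comes from Lemma \ref{lemlocal}.

\medskip
\textit{Step 2. Propagation to complex times.} Let $H(p)=h_J(1/p)$. By \eqref{pot},
\[
H(p)=\int\ln\Big|\frac{1+sp}{1-sp}\Big|\dd\mu_J(s)=\int\operatorname{artanh}\Big(\frac{2s\re p}{1+s^2|p|^2}\Big)\dd\mu_J(s).
\]
Since $J\subset(0,L]$, we have $H(p)\ge\capa(J)\re p/(1+L^2|p|^2)$ in $\HH$. We also have $H(p)\le2\capa(J)/R$ on the line $\re p=1/R$.

Fix $|z|\le1$. By \eqref{G}, $|G(p,z)|\le e^{2R}$ for $\re p\ge1/R$. So the function $\ln|G(p,z)|+\Lambda'H(p)$ is subharmonic and bounded above on $\{\re p>1/R,\ 1/p\notin J\}$. By \eqref{step1}, it is at most $4R$ on the boundary of this domain. The maximum principle gives
\begin{equation}\label{step2}
\ln|G(p,z)|\le4R-\big(\tfrac14+3\kappa\big)R^2\frac{\re p}{1+L^2|p|^2}\qquad(\re p\ge1/R,\ |z|\le1).
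\end{equation}

\medskip
\textit{Step 3. Truncation of the initial datum.} Let $S=(\frac14+2\kappa)R^2$ and
\[
\psi(s)=\frac1{\sqrt{4\pi R^2}}\int_{s-S}^\infty e^{-x^2/4R^2}\dd x=\frac1{2\pi i}\int_{\re p=q}e^{p(S-s)+R^2p^2}\frac{\dd p}{p}\qquad(q>0).
\]
The two expressions agree because they have the same derivative and vanish at $+\infty$. We have $0\le\psi\le1$. The function $e^{-(s-S)^2/4R^2}$ bounds $\psi$ for $s\ge S$, and it bounds $1-\psi$ for $s\le S$. Set $v_0(y)=\psi(|y|^2/4)u_0(y)$. By Fubini's theorem,
\[
\Phi(z):=\int_{\R^n}e^{z\cdot y}v_0(y)\dd y=\frac1{2\pi i}\int_{\re p=q}e^{pS+R^2p^2}G(p,z)\frac{\dd p}{p}.
\]
Take $q=\min\{\kappa/3,1/(2L^2)\}$ and $p=q+i\omega$. For $|z|\le1$, \eqref{step2} and the inequality $1/(1+x)\ge1-x$ give
\begin{align*}
\ln\big|e^{pS+R^2p^2}G(p,z)\big|&\le4R+R^2\big(-\kappa q+q^2-\omega^2+L^2q(q^2+\omega^2)\big)\\
&\le4R-\tfrac12R^2(\kappa q+\omega^2).
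\end{align*}
Consequently,
\begin{equation}\label{step3}
|\Phi(z)|\le e^{-cR^2}\qquad\text{for }|z|\le1.
\end{equation}

\medskip
\textit{Step 4. Recovery of $u(T)$ on $B_R$.} For $|y|\ge2R$ we have $\psi(|y|^2/4)\le e^{-|y|^2/64}$. Hence $|\Phi(z)|\le CR^{n/2}e^{2R|z|}$ for $|z|\le R/100$. Fix $\beta/2<\theta<\theta'<1$. On each complex line through $0$, we apply Hadamard's three circles theorem with the radii $1$, $R^\theta$ and $R^{\theta'}$. By \eqref{step3},
\[
\ln|\Phi(z)|\le-c(1-\theta/\theta')R^2+CR^{1+\theta'}\qquad\text{for }|z|\le R^\theta.
\]
So the Fourier transform of $v_0$ is at most $e^{-cR^2}$ on $|\xi|\le R^\theta$, with a smaller $c$. Plancherel's theorem now gives
\[
\|e^{T\triangle}v_0\|\le CR^{n/2}e^{-cR^2}+e^{-TR^{2\theta}}.
\]
Finally, $|u_0-v_0|\le e^{-\kappa^2R^2/4}|u_0|$ on the ball $|y|^2\le(1+4\kappa)R^2$, whose complement is at distance $cR$ from $B_R$. By \eqref{offdiag}, $\|e^{T\triangle}(u_0-v_0)\|_{L^2(B_R)}\le Ce^{-cR^2}$. Since $2\theta>\beta$, the last two bounds add up to at most $e^{-R^\beta}$ for large $R$.
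\end{proof}

\subsection{The lower bound}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1} (ii)}]
After a rotation, $E\subset\{|x_1|\le r\}$ for some $r>0$. We construct a solution in one dimension and then take a product. Put
\[
\alpha=\frac\eta5,\qquad\Lambda=\frac{(1-2\alpha)R^2}{4\tau(R)},\qquad D=R^{\alpha-2},\qquad\delta=R^{\alpha/2-2},\qquad s_0=8\sigma\Lambda.
\]
By Lemma \ref{lemcap} (ii), $cR^2\le\Lambda\le CR^2\ln R$. Thus $s_0\to\infty$ and $s_0=o(R^2)$.

\medskip
\textit{Step 1. A Blaschke product.} Let $\mu=\mu_{J_R}$. For integers $1\le j\le L/\delta$, set $\theta_j=j\delta$ and $m_j=\lceil\Lambda\mu((\theta_j-\delta,\theta_j])\rceil$. Define
\[
\Theta(p)=e^{-s_0p}\prod_j\Big(\frac{1-\theta_jp}{1+\theta_jp}\Big)^{m_j},\qquad S=s_0+2\sum_jm_j\theta_j.
\]
The measure $\mu$ is carried by $[\sigma,T+1]$, so \eqref{pot} gives
\begin{equation}\label{delay}
S\le s_0+(1+\delta/\sigma)\Lambda\capa(J_R)+2L^2/\delta\le(1-2\alpha+o(1))R^2/4.
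\end{equation}
We claim that
\begin{equation}\label{Bsmall}
|\Theta(1/t)|\le e^{-(1-2\alpha)\Lambda}\qquad\text{if }t\in\C,\ \dist(t,F_R)\le D.
\end{equation}
Indeed, let $t'=\re t+iD$ and $s\in(\theta_j-\delta,\theta_j]$. Then $|t-\theta_j|\le|t'-\theta_j|\le(1+\delta/D)|t'-s|$. By \eqref{green} and the concavity of $\ln(1+x)$, we get $g(t,\theta_j)\ge(1+\delta/D)^{-2}g(t',s)$. Therefore
\[
-\ln|\Theta(1/t)|\ge\sum_jm_jg(t,\theta_j)\ge(1+\delta/D)^{-2}\Lambda\,h_{J_R}(t').
\]
Since $\delta/D\to0$ and $\dist(t',F_R)\le2D$, Lemma \ref{lemcap} (iii) yields \eqref{Bsmall}.

\medskip
\textit{Step 2. The initial datum.} Fix a real $\chi\in C_c^\infty(0,1)$ with $\|\chi\|=1$. Let $X(p)=\int e^{-ps}\chi(s)\dd s$ and $\ell=R^{3/2}$. The operator
\[
f\longmapsto-f(s)+\frac2\theta\int_0^\infty e^{-x/\theta}f(s-x)\dd x
\]
multiplies Laplace transforms by $(1-\theta p)/(1+\theta p)$. Starting from $\chi((s-s_0)/\ell)$, we apply it $m_j$ times with $\theta=\theta_j$, for each $j$. The result is a real smooth function $\varphi$, supported in $[s_0,\infty)$, with
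\begin{equation}\label{lap}
\int_0^\infty e^{-ps}\varphi(s)\dd s=\Theta(p)\,\ell X(\ell p)\qquad(\re p>-1/L).
\end{equation}
Because $|\Theta|=1$ on $i\R$, Plancherel's theorem gives
\begin{equation}\label{norms}
\|\varphi\|^2=\ell,\qquad\|\varphi'\|^2=\|\chi'\|^2/\ell.
\end{equation}

Next we bound the tail of $\varphi$. Fix $q\in(0,1/L)$ so small that $\ln\frac{1+\theta q}{1-\theta q}\le2(1+\alpha/4)\theta q$ for $0<\theta\le L$. On the line $\re p=-q$ we have
\[
|\Theta(p)|\le\Theta(-q)\le e^{(1+\alpha/4)qS},\qquad|X(\ell p)|\le Ce^{q\ell}(1+\ell|\im p|)^{-3}.
\]
We invert \eqref{lap} on this line and use \eqref{delay}. This bounds $|\varphi(s)|+|\varphi'(s)|$ by $C\exp(-qs+q(1-\frac32\alpha)R^2/4)$. In particular,
\begin{equation}\label{tail}
|\varphi(s)|+|\varphi'(s)|\le Ce^{-\alpha qs/2}\qquad\text{for }s\ge(1-\alpha)R^2/4.
\end{equation}

Define $v_0(y)=\operatorname{sgn}(y)\varphi(y^2/4)$ for $y\in\R$. This function is smooth and odd, and it vanishes for $|y|\le2\sqrt{s_0}$. By \eqref{norms} and \eqref{tail},
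\begin{equation}\label{v0}
\|v_0\|^2=2\int_0^\infty\frac{\varphi(s)^2}{\sqrt s}\dd s\ge R^{1/2},\qquad\|v_0'\|^2=2\int_0^\infty\varphi'(s)^2\sqrt s\dd s\le CR^{-1/2}.
\end{equation}

\medskip
\textit{Step 3. Smallness of the observation.} Let $v$ solve the heat equation on $\R$ with datum $v_0$. By \eqref{lap},
\[
k(t):=\partial_xv(t,0)=\frac1{\sqrt\pi\,t^{3/2}}\int_0^\infty e^{-s/t}\varphi(s)\dd s=\frac{\Theta(1/t)\,\ell X(\ell/t)}{\sqrt\pi\,t^{3/2}}.
\]
This function is holomorphic in $\HH$, where $|X|\le1$. Let $t_0\in F_R$. By \eqref{Bsmall}, $|k|\le e^{-(1-2\alpha)\Lambda+o(\Lambda)}$ on the disc $|t-t_0|\le D$. Since $v(t_0,\cdot)$ is odd and entire, the heat equation gives
\[
v(t_0,x)=\sum_{j\ge0}k^{(j)}(t_0)\frac{x^{2j+1}}{(2j+1)!}.
\]
We apply Cauchy's estimates on that disc and use $j!/(2j+1)!\le1/j!$. Since $1/D=o(\Lambda)$, we obtain
\begin{equation}\label{late}
\sup_{|x|\le r}|v(t_0,x)|\le re^{r^2/D}\max_{|t-t_0|\le D}|k(t)|\le e^{-(1-2\alpha)\Lambda+o(\Lambda)}.
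\end{equation}
The remaining times of $F$ lie in $(0,\sigma)$. The support of $v_0$ is at distance at least $\sqrt{s_0}$ from $[-r,r]$, so \eqref{offdiag} gives
\begin{equation}\label{early}
\|v(t)\|_{L^2(-r,r)}\le\sqrt2\,e^{-\Lambda}\|v_0\|\qquad(0<t\le\sigma).
\end{equation}

\medskip
\textit{Step 4. Passage to $\R^n$.} Let $\phi_R$ be an $L^2$-normalized dilate, by the factor $\sqrt R$, of a fixed real test function supported in the unit ball of $\R^{n-1}$. (This factor is omitted when $n=1$.) Put
\[
u_0(x_1,x')=v_0(x_1)\phi_R(x')/\|v_0\|.
\]
Then $\|u_0\|=1$ and $\|u(t)\|_{L^2(E)}\le\|v(t)\|_{L^2(-r,r)}/\|v_0\|$. By \eqref{v0}, \eqref{late} and \eqref{early}, both kinds of observation satisfy
\[
\Ob(u)\le e^{-(1-3\alpha)\Lambda}\le\exp\big(-(1-\eta)R^2/(4\tau(R))\big).
\]
By \eqref{v0}, $\|u(T)-u_0\|\le\sqrt T\|\nabla u_0\|\le CR^{-1/2}$. Lastly, if $x$ is in the support of $u_0$ and $|x|\ge R$, then $x_1^2\ge(1-\alpha)|x|^2$. So \eqref{tail} gives $|u_0(x)|\le Ce^{-c|x|^2}$ for $|x|\ge R$, and the last assertion follows.
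\end{proof}

\subsection{The cost for weighted data}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
Let $R=R_\varepsilon$, so that $\varepsilon\ge e^{-R^\beta}$. Fix $\lambda>1$ and $\eta\in(0,1)$.

For the upper bound, put $\Lambda=(1+2\eta)\lambda^4R^2/(4\tau(\lambda^2R))$. Let $\|u_0\|_w=1$, which implies $\|u_0\|\le1$. If $\Ob(u)\ge e^{-\Lambda}$, then $\|u(T)\|^2\le e^{2\Lambda}\Ob(u)^2$. Suppose instead that $\Ob(u)<e^{-\Lambda}$. Theorem \ref{thm1} (i), with radius $\lambda^2R$ and an exponent in $(\beta,2)$, gives $\|u(T)\|_{L^2(B_{\lambda^2R})}=o(\sqrt\varepsilon)$. Splitting $u_0$ at $|x|=\lambda R$ and using \eqref{offdiag}, we also get
\[
\|u(T)\|_{L^2(|x|\ge\lambda^2R)}\le w(\lambda R)^{-1/2}+Ce^{-cR^2}\le(\lambda^{-\gamma/2}+o(1))\sqrt\varepsilon.
\]
So $\|u(T)\|^2\le\varepsilon$ in this case. Hence $b(\varepsilon)\le e^{2\Lambda}$ for small $\varepsilon$.

For the lower bound, take the solution of Theorem \ref{thm1} (ii) with radius $R/\lambda$. It satisfies $\|u(T)\|\to1$ and $\varepsilon\|u_0\|_w^2\le\lambda^{-\gamma}+o(1)$. So \eqref{weak} forces
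\[
b(\varepsilon)\ge\big(1-\lambda^{-\gamma}-o(1)\big)\exp\Big(\frac{(1-\eta)R^2}{2\lambda^2\tau(R/\lambda)}\Big).
\]
We conclude by using Lemma \ref{lemcap} (iv) and letting $\lambda\to1$ and $\eta\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
(i) It suffices to show that $\tau(R)\ln R\to\Sigma$. If $\Sigma<\infty$, then $F_R$ is a finite subset of $F$. Subadditivity, \eqref{single} and Lemma \ref{lemcap} (ii) then give $\limsup\tau(R)\ln R\le\Sigma$.

Conversely, take distinct $t_1,\dots,t_m\in F$ and put $I_j=[t_j,t_j+R^{-2}]$. By \eqref{pot} and \eqref{single}, $h_{I_j}=O(1/\ln R)$ on $I_i$ for $i\ne j$. The maximum principle yields $\sum_jh_{I_j}\le(1+o(1))h_{I_1\cup\dots\cup I_m}$. Hence $\liminf\tau(R)\ln R\ge t_1+\dots+t_m$.

(ii) For small fixed $a>0$, let $M_a(R)$ be the Green capacity of $(\overline F\cap[a,T])+[0,R^{-2}]$. By \eqref{pot} and subadditivity,
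\[
2aM_a(R)\le\tau(R)\le2LM_a(R)+a+R^{-2}.
\]
As $R\to\infty$, $M_a(R)$ decreases to the Green capacity of $\overline F\cap[a,T]$. This limit is zero exactly when that set has zero logarithmic capacity. So $\lim\tau(R)>0$ if and only if $\overline F$ has positive logarithmic capacity.

(iii) This follows from Lemma \ref{lemcap} (i) and $\mathbf K(0)=\pi/2$.
\end{proof}

\begin{remark}\label{gauss}
The conclusion of Theorem \ref{thm2} is false for $w(s)=e^{as^2}$ when $n\ge2$, $E=B_1$ and $F=(0,T)$. To see this, let $t_*=1/(4a)$ and consider, for $k\ge1$, the solutions
\[
u(t,x)=(t+t_*)^{-k-n/2}e^{-|x|^2/(4(t+t_*))}\re(x_1+ix_2)^k.
\]
They satisfy $\|u_0\|_w^2\le C^kk!$, $\|u(T)\|^2\ge C^{-k}k!$ and $\Ob(u)^2\le C^k$, with $C>1$. For $\varepsilon=\frac12C^{-2k}$ we get $b(\varepsilon)\ge\frac12C^{-2k}k!$, while $R_\varepsilon^2=O(k)$. Thus $\ln b(\varepsilon)/R_\varepsilon^2$ is unbounded.
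\end{remark}

\section{Observation at one time on a convex set}\label{s3}

In this section, $d=R/(\ln R)^2$. For a fixed $\rho>0$ and a number $r=R+O(d)$, put
\[
N=\frac{r^2}{4T},\qquad\Lambda=N\Big(\ln\frac{2r}\rho-\frac12\Big).
\]
Since $Rd\ln R=o(R^2)$, we have
\begin{equation}\label{twoL}
2\Lambda=\frac{R^2}{2T}\Big(\ln\frac{2R}\rho-\frac12+o(1)\Big).
\end{equation}
Both halves of Theorem \ref{thm3} rest on the next lemma, in which $\mathcal T_k$ denotes the Chebyshev polynomial of degree $k$.

\begin{lemma}\label{lemcheb}
Let $f(\zeta)=\sum_{k\ge0}c_k\mathcal T_k(\zeta/\rho)$ be entire, with $|f(\zeta)|\le Me^{|\zeta|^2/8T}$ for $|\zeta|\le r+\rho$. Let $P$ be the sum of the terms with $k\le N$. For $\zeta\in\C$, write $s=|\zeta|+\rho$ and $A(s)=\exp\big((s^2-(s-r)^2)/8T\big)$. Then, for large $R$:
\begin{description}
\item[(a)] $|f-P|\le Me^{CR-\Lambda}$ on $[-\rho,\rho]$;
\item[(b)] $|f(\zeta)-P(\zeta)|\le Me^{CR}A(s)$ if $s\le r-1$;
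\item[(c)] $|P(\zeta)|\le Me^{CR}A(s)$ if $s\ge r-1$;
\item[(d)] $|P(\zeta)|\le4e^{\Lambda}A(s)\max_{[-\rho,\rho]}|f|$ for all $\zeta$.
\end{description}
\end{lemma}

\begin{proof}
The Bernstein ellipse of $[-\rho,\rho]$ with parameter $2r/\rho$ lies in the disc $|\zeta|\le r+\rho$. The classical bounds for Chebyshev coefficients \cite[Chapters 3 and 8]{Tr} therefore give
\[
|c_k|\le2\max_{[-\rho,\rho]}|f|,\qquad|c_k|\le2\Big(\frac\rho{2r}\Big)^k\max_{|\zeta|\le r+\rho}|f|\le Me^{CR+N/2}\Big(\frac\rho{2r}\Big)^k.
\]
Summing the second bound over $k>N$ proves (a). For the other parts we use
\[
|\mathcal T_k(\zeta/\rho)|\le(2s/\rho)^k,\qquad e^{N/2}(s/r)^N\le A(s).
\]
The latter inequality follows from $\ln x\le x-1$. Now (b) follows from $\sum_{k>N}(s/r)^k\le r(s/r)^N$. Part (c) follows from
\[
\sum_{k\le N}(s/r)^k\le(N+1)\Big(\frac r{r-1}\Big)^N(s/r)^N\le e^{CR}(s/r)^N.
\]
Part (d) follows from $\sum_{k\le N}(2s/\rho)^k\le2(2s/\rho)^N=2e^{\Lambda}e^{N/2}(s/r)^N$.
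\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm3}}]
Let $R=R_\varepsilon$ and fix $\beta'\in(\beta,2)$.

\medskip
\textit{Step 1. The upper bound.} Fix $\rho<W/2$ and let $r=R+4d$. As in the proof of Theorem \ref{thm2}, we get $b(\varepsilon)\le e^{2\Lambda}$ once we show that
\[
\|u_0\|_w=1\ \text{ and }\ \|u(T)\|_{L^2(E)}\le e^{-\Lambda}\quad\Longrightarrow\quad\|u(T)\|^2\le\varepsilon.
\]
Choose a compact convex set $E_1\subset E$ of minimal width at least $2\rho$, and a compact neighborhood $E_2\subset E$ of $E_1$.

We first pass from the $L^2$ bound to a pointwise one. By \eqref{entire} and Cauchy's estimates on $|z|\le R$, the Taylor polynomial of $u(T)$ of degree $\lceil R^3\rceil$ differs from $u(T)$ by at most $e^{-R^3}$ on $E$. A polynomial $P$ of degree $m$ satisfies $\sup_Q|P|\le(m+1)^n|Q|^{-1/2}\|P\|_{L^2(Q)}$ on each cube $Q$, as its Legendre expansion shows. Covering $E_2$ by finitely many cubes inside $E$, we obtain
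\begin{equation}\label{sup}
\sup_{E_2}|u(T)|\le CR^{3n}e^{-\Lambda}.
\end{equation}

The support function of $E_1-E_1$ is at least $2\rho$ on the unit sphere, so $E_1$ contains a segment of length $2\rho$ in every direction. Let $R/2\le|x|\le R+2d$. Take such a segment parallel to $x$, call its midpoint $x_0$, and put $\mathbf e=(x-x_0)/|x-x_0|$. Since $|\mathbf e-x/|x||\le C/R$, we have $x_0+[-\rho,\rho]\mathbf e\subset E_2$ for large $R$. By \eqref{entire}, the function
\[
f(\zeta)=e^{\zeta^2/8T}u(T,x_0+\zeta\mathbf e)
\]
satisfies $|f(\zeta)|\le Ce^{|\zeta|^2/8T}$ on $\C$. At $\zeta=|x-x_0|$ we have $s\le r-d$. Hence Lemma \ref{lemcheb} (b), (d) and \eqref{sup} give
\[
|u(T,x)|\le e^{CR-d^2/8T}\qquad(R/2\le|x|\le R+2d).
\]

On $B_{R/2}$ we use Theorem \ref{thm1} (i) with $\eta=1/2$. By \eqref{single}, the factor in front of $\Ob(u)$ is at most $e^{\Lambda/2}$, so $\|u(T)\|_{L^2(B_{R/2})}\le2e^{-(R/2)^{\beta'}}$. On $|x|\ge R+2d$ we split $u_0$ at $|x|=R+d$ and use \eqref{offdiag}. Altogether,
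\[
\|u(T)\|\le w(R+d)^{-1/2}+Ce^{-(R/2)^{\beta'}}\le\sqrt\varepsilon\,\big((1+d/R)^{-\gamma/2}+R^{-1}\big)\le\sqrt\varepsilon.
\]
By \eqref{twoL}, letting $\rho\to W/2$ gives the required upper bound.

\medskip
\textit{Step 2. A one-dimensional example.} Now let $\rho=W/2$ and $r=R-5d$. With $\chi$ as in Section \ref{s2}, put
\[
v_1(y)=d^{-1/2}\chi\Big(\frac{y-R+3d}d\Big),\qquad f(\zeta)=e^{\zeta^2/8T}(e^{T\triangle}v_1)(\zeta).
\]
The function $v_1$ is supported in $[R-3d,R-2d]$, with $\|v_1\|=1$ and $\|v_1'\|\le C/d$. By the first bound in \eqref{entire}, Lemma \ref{lemcheb} applies to $f$ with $M=e^{-d^2/8T}$. Its parts (b) and (c), together with the bound on $f$, give
\begin{equation}\label{Pb}
|P(\zeta)|e^{-|\zeta|^2/8T}\le M\exp\big(CR-c(|\zeta|-r)_+^2\big)\qquad(\zeta\in\C).
\end{equation}
Set
\[
U(\zeta)=P(\zeta)e^{-\zeta^2/8T},\qquad v_2(y)=\frac1{\sqrt{4\pi T}}\int_\R e^{-\omega^2/4T}U(y+i\omega)\dd\omega.
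\]
The Fourier transform $\widehat U$ is a polynomial times $e^{-2T\xi^2}$, and $\widehat{v_2}=e^{T\xi^2}\widehat U$. So $v_2$ is real and $e^{T\triangle}v_2=U$. With $\zeta=y+i\omega$, the modulus of the integrand equals the left side of \eqref{Pb}. Hence
\begin{equation}\label{v2}
|v_2(y)|\le\exp\big(CR-d^2/8T-c(|y|-r)_+^2\big).
\end{equation}
By Lemma \ref{lemcheb} (a),
\begin{equation}\label{v12}
|e^{T\triangle}(v_1-v_2)|\le e^{CR-\Lambda}\qquad\text{on }[-\rho,\rho].
\end{equation}

\medskip
\textit{Step 3. The lower bound.} After a rotation, $E\subset\{|x_1-a|\le\rho\}$ for some $a\in\R$. With $\phi_R$ as in Section \ref{s2}, let $u_0(x)=(v_1-v_2)(x_1-a)\phi_R(x')$. By \eqref{v12}, $\Ob(u)\le e^{CR-\Lambda}$.

The part of $u_0$ coming from $v_1$ has norm $1$ and is supported in $B_{R-d}$, and its gradient has norm $O(R^{-1/2})$. By \eqref{v2}, the part coming from $v_2$ has weighted norm at most $\exp(CR+CR^\beta-d^2/8T)\le1/R$. Therefore
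\[
\|u(T)\|^2-\varepsilon\|u_0\|_w^2\ge1-(1-d/R)^\gamma-CR^{-1/2}\ge\frac c{(\ln R)^2}.
\]
Inserting $u$ into \eqref{weak} gives $\ln b(\varepsilon)\ge2\Lambda-CR$. In view of \eqref{twoL}, this is the required lower bound.
\end{proof}

\end{document}
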